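# Task Averaging Replaces the Lower-Level Singleton Condition: Smoothness and Stationarity for Bi-level Descent Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Descent Aggregation (BDA) was designed for problems whose lower level has many solutions, yet its stationarity guarantee needs a strongly convex lower level. For a single problem some restriction is unavoidable, because the optimistic value function can be discontinuous. Meta-learning, however, minimizes an average over random tasks, and we show that averaging can remove the obstruction. Suppose that both objectives are smooth and merely convex in the lower-level variable, that the tasks have a smooth density, and that the sensitivity of each loss to the upper-level variable is determined by its sensitivity to the data. Then the mean optimistic value is infinitely differentiable, without any uniqueness condition, error bound or constraint qualification. In two broad subclasses, the mean back-propagated hypergradient of BDA converges uniformly to the true gradient, so stochastic BDA finds true approximate stationary points. A two-run variant does so in the whole class. For noisy labels or costs over a polytope, the complexity is polynomial in the inverse accuracy, with universal exponents. The limit cannot be taken task by task: exact hypergradients miss the jumps of the solutions and can lead to the global maximizer.

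## 1 Introduction

In Bi-Level Optimization (BLO), an Upper-Level (UL) variable $x$ is judged through the solutions of a Lower-Level (LL) problem. In meta-learning both levels depend on a random task $\xi=(\xi_1,\xi_2)$, made of training data $\xi_1$ and validation data $\xi_2$. The LL solution set and the optimistic value of a task are

$$
\mathcal S(x,\xi)=\arg\min_{y\in\mathcal Y}f(x,y,\xi_1),\qquad 
\varphi(x,\xi)=\min_{y\in\mathcal S(x,\xi)}F(x,y,\xi_2), \tag{1}
$$

and the learning problem is

$$
\min_{x\in\mathcal X}\ \Phi(x):=\mathbb E\,\varphi(x,\xi). \tag{2}
$$

Gradient-based methods differentiate an unrolled LL solver [2], its last steps [3], or the LL optimality condition [4]. Their classical theory uses the Lower-Level Singleton (LLS) condition. To remove it, Liu, Mu, Yuan, Zeng and Zhang [1] developed BDA, whose inner steps mix the gradients of $f$ and $F$. For merely convex objectives, they proved that global minimizers of the unrolled objective approach optimistic solutions.

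The outer loop of BDA is a gradient method, so it can only be expected to find stationary points. For those, the guarantee of [1, Theorem 7] returns to a strongly convex LL problem. The behavior of the algorithm is thus unexplained in the regime for which it was built. The difficulty is real: $\varphi(\cdot,\xi)$ may jump, and finding its stationary points can be intractable [5].

We resolve this question for a large class of averaged problems (2), in which individual tasks may still be discontinuous and have infinitely many LL solutions. Our contributions are as follows.

- **Smoothness.** Under one structural condition (Assumption 2), $\Phi$ is $C^\infty$ for every compact convex $\mathcal Y$ (Theorem 1). The condition covers noisy-data versions of both learning models in [1].
- **Consistency of back-propagation.** The mean hypergradient of BDA converges to $\nabla\Phi$ uniformly, with no exceptional set of $x$, in two subclasses (Theorems 2 and 3). Its second moment after $K$ steps is $O(K)$, which is sharp.
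- **Stationarity.** Stochastic BDA finds approximate stationary points of $\Phi$ itself (Theorem 4). A variant without back-propagation needs only Assumptions 1 and 2 (Theorem 5).
- **Failure of exact differentiation.** Exact task-wise hypergradients, truncated back-propagation and unaggregated unrolling can all have the wrong sign on a problem where BDA is unbiased (Example 1).

## 2 Stationarity in BLO: A Brief Review

Under LL strong convexity, unrolled and implicit hypergradients have the same limit [6]. The theory of contextual BLO in [7] treats (2) under this assumption. Later guarantees for the true value function replace strong convexity by a Polyak–Łojasiewicz (PL) inequality or an error bound [5], [8], [9], or by uniform convexity [10]. For merely convex lower levels, [11] and [12] bound KKT residuals of reformulations. For definable approximating families, gradient limits are correct on an open dense set [13]. Example 1 shows why such generic statements do not settle (2): the exceptional set can determine the sign of $\nabla\Phi$.

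The closest precedents for smoothing by noise are perturbed linear optimizers [14] and direct loss minimization over finite label sets [15]. Changes of variables through optimality conditions appear in objective perturbation [16] and selective inference [17]. These works concern one optimization problem with an almost surely unique solution. Here the LL solution may be non-unique for every task, and the estimates must survive as the weight of $F$ tends to zero.

Theorem 2 adapts the classical push-out argument [18]. The bias of pathwise gradients at discontinuities is known in variational inference [19]. We also use the method of characteristics, the area bound for monotone maps [20], a maximal-function form of generic quadratic growth (compare [21]), and Glaeser's inequality [22]. The main new results are Theorems 1 and 3.

## 3 BDA on Random Tasks

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, compact and convex. The functions $f$ and $F$ are $C^\infty$ on the whole space and convex in $y$. The task $\xi\in\mathbb R^d$ has a compactly supported $C^\infty$ density $\rho$.

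The two blocks of $\xi$ may be dependent. When $\mathcal Y$ meets the unconstrained LL solution set, (1) is the model of [1].

**Assumption 2.** There are $C^\infty$ maps $G_1,G_2$ with values in $\mathbb R^n$ such that, for all $(x,y,\xi)$,

$$
\nabla_xf+G_1(x,\xi_1,\nabla_{\xi_1}f)=0,\qquad 
\nabla_xF+G_2(x,\xi_2,\nabla_{\xi_2}F)=0. \tag{3}
$$

Each objective is checked separately. The condition is trivial for an objective that does not depend on $x$. It also holds in the following two models, written here for $f$.

**(a) Learned representations.** Let $f=\ell(y,a(x,\xi_1))$, where the feature map $a$ has a surjective Jacobian in $\xi_1$. Then $\nabla_{\xi_1}f$ determines $\nabla_a\ell$ linearly, so $G_1$ is linear in its last argument. This is the few-shot model of [1], with any smooth convex loss and any number of shots.

**(b) Noisy labels or costs.** Let $f=\ell(x,Ay,\xi_1)$, where $A$ is any matrix and $u\mapsto\nabla_{\xi_1}\ell(x,u,\xi_1)$ is a diffeomorphism of Euclidean space. Then $\nabla_{\xi_1}f$ determines $Ay$, and hence $\nabla_xf$. Examples are $\ell=\ell_0(x,u)-\langle\xi_1,u\rangle$ for any smooth $\ell_0$ convex in $u$, and hyper-cleaning with positive weights and noisy soft labels.

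**Notation.** For $\alpha\in[0,1]$, put

$$
h_\alpha=f+\alpha F,\qquad H=\nabla_{yy}h_\alpha,\qquad w_\alpha=\min_{\mathcal Y}h_\alpha,
$$
$$
p=(\nabla_{\xi_1}f,\nabla_{\xi_2}F),\qquad N=(\partial_yp)^\top,\qquad \Lambda=\operatorname{diag}(I,\alpha I).
$$

Thus $\nabla_{y\xi}h_\alpha=N\Lambda$. Fix closed balls $\mathcal X',\mathcal Y',\mathcal B$ containing the unit neighborhoods of $\mathcal X,\mathcal Y,\operatorname{supp}\rho$. Fix a step $s>0$ with $s(\|\nabla_{yy}f\|+\|\nabla_{yy}F\|)\le1$ on their product.

Positive constants $c,C,C_r$ may depend on the problem data, the dimensions and $s$. They are uniform in $x\in\mathcal X'$, in the task, in the weights and in all iteration indices. We omit arguments that are held fixed.

**The algorithm.** From a fixed $y_0\in\mathcal Y$, the inner dynamics of [1], with the step parameters merged, are

$$
z_k=y_k-s\nabla_yh_{\alpha_k}(y_k),\qquad y_{k+1}=\operatorname{Proj}_{\mathcal Y}(z_k). \tag{4}
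$$

Let $P_k$ be the value at $z_k$ of a Borel selection of the Clarke Jacobian of $\operatorname{Proj}_{\mathcal Y}$, so that $\|P_k\|\le1$. Let $H_k=\nabla_{yy}h_{\alpha_k}(y_k)$. Back-propagation returns $g_K=\nabla_xF(y_K)+Z_K^\top\nabla_yF(y_K)$, where

$$
Z_0=0,\qquad Z_{k+1}=P_k\big[(I-sH_k)Z_k-s\nabla_{yx}h_{\alpha_k}(y_k)\big]. \tag{5}
$$

**Algorithm 1 (Stochastic BDA).** Given $x^0\in\mathcal X$, repeat for $t=0,\dots,T-1$:

1. Draw $B$ fresh independent tasks.
2. For each task, run $K$ steps of (4) at $x^t$ and compute $g_K$.
3. With $\hat g^t$ the average, set $x^{t+1}=\operatorname{Proj}_{\mathcal X}(x^t-\lambda\hat g^t)$.

Whenever $g_K$ is discussed, we assume that **$\mathcal Y$ is semialgebraic**. This includes polytopes, Euclidean balls and spectral-norm balls. The objectives need not be semialgebraic.

Define $Y_k$ by (5) with $\nabla_{y\xi}$ in place of $\nabla_{yx}$. Clarke Jacobians of semialgebraic Lipschitz maps are conservative. Conservative Jacobians obey the chain rule and equal the true Jacobian almost everywhere [23]. Hence, for every $x$, we have $Y_k=\partial_\xi y_k$ for almost every $\xi$. Likewise $Z_k=\partial_xy_k$ for almost every $(x,\xi)$.

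For a constant weight $\alpha$, let $\mathcal T$ be the map $y_k\mapsto y_{k+1}$, and let $y^*$ minimize $h_\alpha$ on $\mathcal Y$. We use two standard estimates [24, Theorems 10.16 and 10.21], the first valid for all $y\in\mathcal Y'$:

$$
2s\,(h_\alpha(\mathcal Ty)-w_\alpha)\le\|y-y^*\|^2-\|\mathcal Ty-y^*\|^2,\qquad 
h_\alpha(y_k)-w_\alpha\le\frac C{k+1}. \tag{6}
$$

## 4 Smoothness of the Mean Optimistic Value

Assumptions 1 and 2 are in force from now on, except in Proposition 2.

### 4.1 Transporting Tasks

A change of $x$ can be offset by a change of the task. For a unit vector $e\in\mathbb R^n$, let $\partial_e$ be the derivative in $x$ along $e$, and put

$$
G=e^\top(G_1+G_2),\qquad V(x,y,\xi)=\nabla_pG\big(x,\xi,p(x,y,\xi)\big).
$$

Differentiating (3) in $y$ gives

$$
\partial_e\nabla_yf+\nabla_{y\xi}f\,V=0,\qquad \partial_e\nabla_yF+\nabla_{y\xi}F\,V=0. \tag{7}
$$

**Lemma 1.** *Fix $y$, and for small $t$ solve $\dot\xi=V(x+te,y,\xi)$ with $\xi(0)=\xi$. Then $\nabla_yf$ and $\nabla_yF$ are constant along $(x+te,y,\xi(t))$. Moreover $\xi(t)=\Xi_t(\xi,p(x,y,\xi))$, where the smooth map $\Xi_t$ depends only on $G_1,G_2,x,e$. Its Jacobians $\partial_\xi\Xi_t$ and $\partial_p\Xi_t$ are block diagonal.*

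*Proof.* The first claim is (7). Differentiating (3) in $\xi$ gives $\partial_ep+(\partial_\xi p)V=-\nabla_\xi G$. Along the curve we therefore have $\dot\xi=\nabla_pG$ and $\dot p=-\nabla_\xi G$. This system does not involve $y$, and it splits into one system for each block. ∎

We next smooth the constraint. Choose a smooth convex $\varrho\ge0$ with zero set $\mathcal Y$. For instance, take $\sum_i2^{-i}\chi(l_i(y))$, where the $l_i$ are normalized affine functions defining a dense family of supporting half-spaces, and $\chi\ge0$ is smooth, convex and zero exactly on $(-\infty,0]$.

Put $R_j=j\varrho+\|y\|^2/j$, and let $y^j(x,\xi)$ be the unconstrained minimizer of $h_\alpha+R_j$. It is smooth by the implicit function theorem. Convexity gives $h_\alpha\ge-C(1+\|y\|)$, and $\varrho\ge c\operatorname{dist}(\cdot,\mathcal Y)$ outside $\mathcal Y'$. Hence $y^j\in\mathcal Y'$ on $\mathcal X'\times\mathcal B$ for all $j\ge j_0$, with $j_0$ independent of $\alpha$. As $j\to\infty$, the minimum value tends to $w_\alpha$, and cluster points of $y^j$ minimize $h_\alpha$ on $\mathcal Y$.

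With $Q=(H+\nabla^2R_j)^{-1}$ and $\bar p(\xi)=p(x,y^j(x,\xi),\xi)$, implicit differentiation and (7) give

$$
\partial_\xi y^j=-QN\Lambda,\qquad \partial_ey^j=-(\partial_\xi y^j)V,\qquad D\bar p=\partial_\xi p-N^\top QN\Lambda. \tag{8}
$$

### 4.2 Uniform Derivative Bounds

The matrix $Q$ can blow up as $j\to\infty$ or $\alpha\to0$. The next result shows that this does not affect the mean.

**Proposition 1.** *Let $\Phi^{\alpha,j}(x)=\mathbb E\,F(x,y^j,\xi)$. For every $r$, we have $\|\Phi^{\alpha,j}\|_{C^r(\mathcal X')}\le C_r$ for all $\alpha\in(0,1]$ and $j\ge j_0$.*

*Proof.* By polarization, it suffices to bound $\partial_e^r\Phi^{\alpha,j}(x)$ for unit vectors $e$. Let $T_t(\xi)=\Xi_t(\xi,\bar p(\xi))$. By Lemma 1, the equation $\nabla_yh_\alpha+\nabla R_j=0$ is preserved along the transport. Thus

$$
y^j(x+te,T_t\xi)=y^j(x,\xi).
$$

For small $t$, depending on $\alpha$ and $j$, the map $T_t$ is $C^1$-close to the identity on $\mathcal B$. It is then an orientation-preserving diffeomorphism onto a set containing $\operatorname{supp}\rho$. Changing variables,

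$$
\Phi^{\alpha,j}(x+te)=\int_{\mathcal B}F\big(x+te,y^j(x,\xi),T_t\xi\big)\,\rho(T_t\xi)\,\det\big(\partial_\xi\Xi_t+\partial_p\Xi_t\,D\bar p\big)\,d\xi. \tag{9}
$$

We differentiate at $t=0$. Neither $y^j(x,\xi)$ nor $D\bar p$ depends on $t$. The first two factors therefore have uniformly bounded $t$-derivatives.

For the determinant, choose a constant $c_0$ with $\partial_\xi p\preceq(c_0-1)I$. The matrix $\partial_\xi p$ is symmetric and block diagonal, so (8) gives

$$
W:=\Lambda^{1/2}(c_0I-D\bar p)\Lambda^{-1/2}
=c_0I-\partial_\xi p+\Lambda^{1/2}N^\top QN\Lambda^{1/2}\succeq I.
$$

All singular values of $W$ are at least one. Every minor of $W$, including the empty minor $1$, is therefore at most $\det W$ in absolute value.

Block diagonal matrices commute with $\Lambda$. Hence the determinant in (9) equals

$$
\det\big(\partial_\xi\Xi_t+c_0\,\partial_p\Xi_t-\partial_p\Xi_t\,W\big).
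$$

By the Cauchy–Binet formula, this is a linear combination of minors of $W$. Its coefficients are polynomials in the entries of $\partial_\xi\Xi_t$ and $\partial_p\Xi_t$. Consequently

$$
|\partial_e^r\Phi^{\alpha,j}(x)|\le C_r\int_{\mathcal B}\det W\,d\xi.
$$

Finally, let $\Gamma(\xi)=c_0\xi-\bar p(\xi)$. Since $\Lambda D\Gamma=\Lambda^{1/2}W\Lambda^{1/2}\succ0$, the map $\Gamma$ is injective on the ball $\mathcal B$. Its Jacobian determinant is $\det W$. The last integral is thus the volume of $\Gamma(\mathcal B)$, which lies in a fixed bounded set. ∎

Define $\Psi_\alpha=\mathbb E(w_\alpha-w_0)/\alpha$. For $\alpha\le1/2$, we measure the error in values by

$$
\Delta(\alpha)=\sup_{\mathcal X'}\,(\Phi-\Psi_{2\alpha}).
$$

**Theorem 1 (Smoothness without LLS).** *The function $\Phi$ is $C^\infty$. Moreover $\Delta(\alpha)\to0$ as $\alpha\to0$, and for every $r\ge2$,*

$$
\sup_{\mathcal X}\|\nabla\Psi_\alpha-\nabla\Phi\|\le C_r\Delta(\alpha)^{1-1/r}.
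$$

*Proof.* The derivative of $\min_y(h_a+R_j)$ in $a$ is the value of $F$ at the minimizer. Hence $\Psi_\alpha$ is the pointwise limit, as $j\to\infty$, of $\alpha^{-1}\int_0^\alpha\Phi^{a,j}\,da$. By the Arzelà–Ascoli theorem, it obeys the bounds of Proposition 1.

Any minimizer $y^*$ of $h_\alpha$ on $\mathcal Y$ satisfies

$$
F(y^*)\le\frac{w_\alpha-w_0}{\alpha}\le\varphi(x,\xi),\qquad f(y^*)\le w_0+C\alpha. \tag{10}
$$

Cluster points of $y^*$ as $\alpha\to0$ lie in $\mathcal S(x,\xi)$. So the quotient in (10) tends to $\varphi(x,\xi)$, and $\Psi_\alpha\to\Phi$ by bounded convergence. The uniform bounds show that $\Phi$ is smooth and that the convergence is uniform on the ball $\mathcal X'$, which can be taken arbitrarily large.

Concavity of $a\mapsto w_a$ gives $0\le\Phi-\Psi_\alpha\le\Delta(\alpha)$. The last claim follows from the interpolation inequality

$$
\|\nabla u\|_{C^0(\mathcal X)}\le C_r\|u\|_{C^0(\mathcal X')}^{1-1/r}\|u\|_{C^r(\mathcal X')}^{1/r}.\qquad∎
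$$

## 5 Convergence Properties of the BDA Hypergradient

Write $\bar g_K(x)=\mathbb E\,g_K$ and $\Phi_K(x)=\mathbb E\,F(x,y_K,\xi)$.

### 5.1 Second Moments and the Affine Case

For a single task, $\|Y_K\|^2$ can be of order $K^2$. Its mean is smaller.

**Lemma 2.** *For any weights $\alpha_k\in[0,1]$, we have $\mathbb E\|Y_K\|_F^2\le CK$.*

*Proof.* Let $M_k=\nabla_{y\xi}h_{\alpha_k}(y_k)$. Since $\|P_k\|\le1$ and $sH_k^2\preceq H_k$,

$$
\|Y_{k+1}\|_F^2\le\|Y_k-s(H_kY_k+M_k)\|_F^2\le\|Y_k\|_F^2-2s\operatorname{tr}(M_k^\top Y_k)+C.
$$

Up to a bounded term, the trace is the divergence of the Lipschitz field $\xi\mapsto(\nabla_\xi h_{\alpha_k})(x,y_k(\xi),\xi)$. This field is uniformly bounded. Integration by parts against $\rho$ bounds the mean of the trace by $C$. Now sum over $k$. ∎

The next theorem covers model (a). Its last hypothesis is the UL objective convergence property of [1].

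**Theorem 2.** *Suppose that $G_1,G_2$ are affine in their last arguments. Suppose also that $F(x,y_K,\xi)\to\varphi(x,\xi)$ almost surely for each $x\in\mathcal X'$. Then $\bar g_K=\nabla\Phi_K\to\nabla\Phi$ uniformly on $\mathcal X$, and $\mathbb E\|g_K\|^2\le CK$.*

*Proof.* Here $V$ does not depend on $y$. Equations (5) and (7) give $Z_ke=-Y_kV$ by induction. Lemma 2 then gives the moment bound.

Let $\chi(x,y,\xi)$ be smooth and zero for $\xi\notin\operatorname{supp}\rho$. Put $I_\chi(x)=\int\chi(x,y_K,\xi)\,d\xi$. For every $x$, integration by parts gives

$$
\int(\partial_e\chi+\nabla_y\chi^\top Z_Ke)\,d\xi=I_{\mathcal L\chi}(x),\qquad 
\mathcal L\chi:=\partial_e\chi+\operatorname{div}_\xi(\chi V).
$$

For almost every $x$, the left side is the derivative of the Lipschitz function $I_\chi$ along $e$. The right side is continuous. Thus $\partial_eI_\chi=I_{\mathcal L\chi}$ everywhere.

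Taking $\chi=F\rho$ gives $\bar g_K=\nabla\Phi_K$. Iterating the identity bounds every derivative of $\Phi_K$ independently of $K$. Since $\Phi_K\to\Phi$ pointwise, the gradients converge uniformly. ∎

The convergence hypothesis holds for diminishing weights under the conditions of [1, Theorem 3]. It also holds for a constant weight $\alpha=\alpha(K)$ with $\alpha\to0$ and $\alpha K\to\infty$. Indeed, (6) then gives $F(y_K)\le\varphi+C/(\alpha K)$ and $f(y_K)\to w_0$, and compactness finishes the argument.

### 5.2 Properties of Individual Tasks

In model (b), the field $V$ generally depends on $y$. No single change of the task then offsets a change of $x$ along the whole inner trajectory. We treat this case with a constant weight and an identifiability condition.

**Assumption 3.** For all $(x,\xi)$, the map $y\mapsto p(x,y,\xi)$ is injective and has an injective Jacobian.

By compactness, on $\mathcal X'\times\mathcal Y'\times\mathcal B$ we then have

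$$
\|p(y)-p(y')\|\ge c\|y-y'\|,\qquad NN^\top\succeq cI. \tag{11}
$$

If both objectives are of type (b), this says that the training and validation matrices have no common kernel vector other than zero. It implies neither LLS nor strong convexity.

Tasks near a jump have probability about $1/K$ and hypergradients of size about $K$. Their contribution does not vanish, so it must be identified. We first bound the probability of slow tasks. The next lemma does not need Assumption 3.

**Lemma 3.** *For $x\in\mathcal X'$ and $\alpha\in[0,1]$, there is a random variable $\kappa>0$ with $\mathbb P(\kappa>\tau)\le C/\tau$ such that*

$$
\|\Lambda^{1/2}(p(y)-p(y^*))\|^2\le\kappa\,(h_\alpha(y)-w_\alpha)
$$

*almost surely, for all $y\in\mathcal Y$ and all minimizers $y^*$ of $h_\alpha$ on $\mathcal Y$.*

*Proof.* Take a coordinate vector $\mathbf e_i$ of $\mathbb R^d$ with $\Lambda_{ii}>0$. Let $C_0>0$ bound the first two derivatives of $h_\alpha/\Lambda_{ii}$ along $\mathbf e_i$. Define

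$$
m_i(\xi)=\sup_{0<t\le1}\frac{[2w_\alpha(\xi)-w_\alpha(\xi+t\mathbf e_i)-w_\alpha(\xi-t\mathbf e_i)]_+}{\Lambda_{ii}t^2}.
$$

On each chord of $\mathcal B$ parallel to $\mathbf e_i$, the function $C_0t^2/2-w_\alpha/\Lambda_{ii}$ is convex and uniformly Lipschitz. Its second derivative is a nonnegative measure of mass at most $C$. The quantity $m_i$ is at most twice the centered maximal function of this measure. The Hardy–Littlewood inequality and Fubini's theorem give $\mathbb P(m_i>\tau)\le C/\tau$.

Put $\delta=h_\alpha(y)-w_\alpha$ and $q=p_i(y)-p_i(y^*)$. Test the minimum at $\xi+t\mathbf e_i$ with $y$, and the minimum at $\xi-t\mathbf e_i$ with $y^*$. For $|t|\le1$, this gives

$$
-\Lambda_{ii}m_it^2\le\delta+\Lambda_{ii}(tq+C_0t^2).
$$

Since $|q|\le2C_0$, we may take $t=-q/(2m_i+2C_0)$. Then $\Lambda_{ii}q^2\le4(m_i+C_0)\delta$. Sum over $i$ and set $\kappa=4\sum_i(m_i+C_0)$. ∎

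For the rest of this section, Assumption 3 holds and $\alpha_k\equiv\alpha>0$. Lemma 3 and (11) show that the minimizer $y^*$ of $h_\alpha$ is almost surely unique.

**Lemma 4.** *For large $K$ and $\alpha\ge1/K$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\log K/(\alpha K)$ on which*

$$
\|y_k-y^*\|\le K^{-2},\qquad \|P_k(I-sH_k)\|\le1-\frac{5\log K}{K}\qquad\text{for all }k\ge K/2.
$$

*Proof.* We use standard semialgebraic facts [25], [26]. There is a nonempty closed semialgebraic set $\Sigma$ of dimension less than $m$, outside which $\operatorname{Proj}_{\mathcal Y}$ is $C^2$. On bounded sets its second derivative is at most $C\operatorname{dist}(\cdot,\Sigma)^{-\nu}$ for some $\nu\ge0$. A bounded part of $\Sigma$ is covered by $C\eta^{1-m}$ balls of radius $\eta$.

Let $z^*=y^*-s\nabla_yh_\alpha(y^*)$. It is a zero of

$$
\mathcal N(z,\xi)=z-\operatorname{Proj}_{\mathcal Y}z+s\nabla_yh_\alpha(x,\operatorname{Proj}_{\mathcal Y}z,\xi),
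$$

which is Lipschitz in $z$. For a fixed $z$, the event $\|z^*-z\|\le2\eta$ thus forces $\|\mathcal N(z,\xi)\|\le C\eta$.

By (11), the $m$ singular values of $\partial_\xi\mathcal N=sN\Lambda$ are at least $c\alpha$. The second derivatives in $\xi$ are bounded. Cover $\operatorname{supp}\rho$ by $C\alpha^{-d}$ balls whose radius is a small multiple of $\alpha$. Slice each ball by $m$-planes parallel to the row space of $\partial_\xi\mathcal N$ at its center. On each slice, $\|\mathcal N(z,\xi)-\mathcal N(z,\xi')\|\ge c\alpha\|\xi-\xi'\|/2$. Hence

$$
\mathbb P(\|z^*-z\|\le2\eta)\le C\alpha^{-d}\alpha^{d-m}(\eta/\alpha)^m.
$$

Summing over the cover of $\Sigma$ gives $\mathbb P(\operatorname{dist}(z^*,\Sigma)<\eta)\le C\eta\alpha^{-2m}$. For $\eta=K^{-2m-1}$, this is at most $C/K$.

Fix $a>2(2m+1)(\nu+1)+10$ and put $\gamma=a\log K/K$. Lemma 3, (6) and (11) give

$$
\|\mathcal Ty-y^*\|\le(1+c\alpha/\kappa)^{-1/2}\|y-y^*\|\qquad(y\in\mathcal Y').
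$$

This factor is at most $1-\gamma$ outside an event of probability $C\gamma/\alpha$. Let $\mathcal G$ be the event that it is at most $1-\gamma$ and that $\operatorname{dist}(z^*,\Sigma)\ge\eta$.

On $\mathcal G$, the map $\mathcal T$ is differentiable at $y^*$ and $\|D\mathcal T(y^*)\|\le1-\gamma$. For $k\ge K/2$,

$$
\|z_k-z^*\|\le\|y_k-y^*\|\le CK^{-a/2}\le\eta/2.
$$

Therefore $\|P_k(I-sH_k)-D\mathcal T(y^*)\|\le C\eta^{-\nu}K^{-a/2}\le\gamma/2$ for large $K$. Both claims follow. ∎

We now transport the task by the field that is correct at $y^*$. Put

$$
V^*=V(x,y^*,\xi),\qquad b(y)=\partial_e\nabla_yh_\alpha(y)+\nabla_{y\xi}h_\alpha(y)\,V^*.
$$

By (7), $b(y^*)=0$. The defect $b(y)$ can be large at other near-minimizers. However, it is nearly orthogonal to the flat directions, which are the ones that back-propagation retains.

**Lemma 5.** *For $y\in\mathcal Y$, $v\in\mathbb R^m$ and $\delta=h_\alpha(y)-w_\alpha$,*

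$$
|v^\top b(y)|\le C\Big(\sqrt{v^\top H(y)v}+\delta^{1/4}\|v\|\Big).
$$

*Proof.* Let $\|v\|=1$ and $h^t=h_\alpha(x+te,\cdot,\xi+tV^*)$. By convexity,

$$
\beta(t,r)=h^t(y+rv)-h^t(y^*)-\nabla h^t(y^*)^\top(y+rv-y^*)\ge0.
$$

Optimality of $y^*$ gives $\beta(0,0)\le\delta$. For a unit vector $u\in\mathbb R^2$ and $0<\theta\le1$, Taylor's formula yields

$$
0\le\beta(\theta u)+\beta(-\theta u)\le2\delta+\theta^2u^\top\nabla^2\beta(0,0)u+C\theta^4.
$$

Take $\theta=c\delta^{1/4}$, or let $\theta\to0$ if $\delta=0$. This shows that $\nabla^2\beta(0,0)+C\sqrt\delta\,I\succeq0$. At the origin,

$$
\beta_{rr}=v^\top H(y)v,\qquad \beta_{tr}=v^\top b(y),\qquad \beta_{tt}\le C.
$$

Nonnegativity of the determinant gives $\beta_{tr}^2\le C(\beta_{rr}+\sqrt\delta)$. ∎

### 5.3 Approximation Quality

The field $V^*$ may jump as a function of $\xi$. We show that its divergence is nevertheless square integrable.

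Let $\Phi^\alpha(x)=\mathbb E\,F(x,y^*,\xi)$. Since $y^j\to y^*$ almost surely, Proposition 1 shows that $\Phi^{\alpha,j}\to\Phi^\alpha$ with all derivatives.

**Lemma 6.** *For each $x$ and $e$, there is a random variable $\sigma$ with $\mathbb E\sigma^2\le C/\alpha$ such that*

$$
\mathbb E[\nabla q^\top V^*]=-\mathbb E[q\sigma]\qquad\text{for every Lipschitz function }q(\xi). \tag{12}
$$

*Moreover $\partial_e\Phi^\alpha(x)=\mathcal J(y^*)$, where*

$$
\mathcal J(u)=\mathbb E\big[\partial_eF+\nabla_\xi F^\top V^*+F\sigma\big],
$$

*with $F$ and its derivatives evaluated at $(x,u(\xi),\xi)$.*

*Proof.* We use Glaeser's inequality [22]: a nonnegative function $u$ with bounded $C^2$ norm on $[-1,1]$ satisfies $|u'(0)|\le C\sqrt{u(0)}$.

Let $V^j(\xi)=V(x,y^j,\xi)$. Let $H'$ be the derivative of $H$ in the direction $(e,V^j)$ of $(x,\xi)$-space, with $y=y^j$ held fixed. Differentiating (7) in $y$ gives $N\Lambda\,\partial_yV=-H'$. By (8),

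$$
\operatorname{div}V^j=\operatorname{tr}\partial_\xi V+\operatorname{tr}(H'Q).
$$

Let $v_i$ be orthonormal eigenvectors of $Q$, with eigenvalues $q_i$. Then $v_i^\top Hv_i\le1/q_i$. Since $H\succeq0$ for all $(x,\xi)$, Glaeser's inequality gives $|v_i^\top H'v_i|\le Cq_i^{-1/2}$. Thus

$$
|\operatorname{div}V^j|^2\le C(1+\operatorname{tr}Q).
$$

Integration by parts shows that $\mathbb E\operatorname{tr}D\bar p$ is bounded. By (8) and (11),

$$
c\alpha\,\mathbb E\operatorname{tr}Q\le\mathbb E\operatorname{tr}(QN\Lambda N^\top)\le C.
$$

Glaeser's inequality also gives $\|\nabla\rho\|^2\le C\rho$. So $\sigma^j=\operatorname{div}(\rho V^j)/\rho$ satisfies $\mathbb E(\sigma^j)^2\le C/\alpha$. The pair $(V^j,\sigma^j)$ satisfies (12). Applying this to $q=F(x,y^j,\xi)$ and using (8), we obtain

$$
\partial_e\Phi^{\alpha,j}=\mathbb E\big[\partial_eF+\nabla_\xi F^\top V^j+F\sigma^j\big]_{y=y^j}.
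$$

Let $\sigma$ be a weak cluster point of $\sigma^j$ in $L^2(\rho)$. Since $y^j\to y^*$ and $V^j\to V^*$ boundedly and almost surely, both identities pass to the limit. ∎

**Theorem 3 (Consistency of back-propagation).** *Under Assumptions 1–3, let $\alpha_k\equiv\alpha\in[K^{-1/4},1/2]$. For every $r\ge2$ and $x\in\mathcal X$,*

$$
\|\bar g_K(x)-\nabla\Phi(x)\|\le C_r\Delta(\alpha)^{1-1/r}+\frac{C\log K}{\alpha K^{1/4}},
\qquad \mathbb E\|g_K\|^2\le CK.
$$

*In particular, $\bar g_K\to\nabla\Phi$ uniformly when $\alpha=K^{-1/8}$.*

*Proof.* We may assume that $K$ is large. Fix $e$, and put $\omega_k=Z_ke+Y_kV^*$ and $\Theta=\nabla_yF(y_K)^\top\omega_K$. By (5),

$$
\omega_0=0,\qquad \omega_{k+1}=P_k\big[(I-sH_k)\omega_k-s\,b(y_k)\big]. \tag{13}
$$

We also have

$$
e^\top g_K=\partial_eF(y_K)-\nabla_yF(y_K)^\top Y_KV^*+\Theta. \tag{14}
$$

Applying (12) to $q(\xi)=F(x,y_K(\xi),\xi)$ gives

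$$
e^\top\bar g_K-\partial_e\Phi^\alpha=\mathcal J(y_K)-\mathcal J(y^*)+\mathbb E\Theta. \tag{15}
$$

*Step 1: a sublinear bound for almost every task.* Define the backward recursion

$$
u_K=\nabla_yF(y_K),\qquad v_k=P_k^\top u_{k+1},\qquad u_k=(I-sH_k)v_k.
$$

Then (13) gives $\Theta=-s\sum_{k<K}v_k^\top b(y_k)$. Since $0\preceq sH_k\preceq I$,

$$
\|u_k\|^2\le\|u_{k+1}\|^2-s\,v_k^\top H_kv_k.
$$

Hence $\|v_k\|\le C$ and $\sum_kv_k^\top H_kv_k\le C$. Lemma 5, (6) and the Cauchy–Schwarz inequality give

$$
|\Theta|\le C\sqrt K+C\sum_{k<K}(k+1)^{-1/4}\le CK^{3/4}.
$$

*Step 2: typical tasks.* We have $\|b(y)\|\le C\|y-y^*\|$ and $\|\omega_{\lceil K/2\rceil}\|\le CK$. On the event $\mathcal G$ of Lemma 4, recursion (13) therefore gives

$$
|\Theta|\le CK\Big(1-\frac{5\log K}K\Big)^{\lfloor K/2\rfloor}+CK\cdot K^{-2}\le\frac CK.
$$

*Step 3: averaging.* Steps 1 and 2 and Lemma 4 yield

$$
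\mathbb E|\Theta|\le\frac{C\log K}{\alpha K^{1/4}},\qquad 
\mathbb E\Theta^2\le\frac{C\sqrt K\log K}{\alpha}\le CK,\qquad 
\mathbb E\|y_K-y^*\|^2\le\frac{C\log K}{\alpha K}.
$$

The second moment bound follows from (14) and Lemma 2. By Lemma 6 and Cauchy–Schwarz,

$$
|\mathcal J(y_K)-\mathcal J(y^*)|\le\frac C\alpha\sqrt{\frac{\log K}K}.
$$

So (15) gives $\|\bar g_K-\nabla\Phi^\alpha\|\le C\log K/(\alpha K^{1/4})$.

Finally, $w_{2\alpha}\le w_\alpha+\alpha F(y^*)$ and (10) imply

$$
\Phi\ge\Phi^\alpha\ge2\Psi_{2\alpha}-\Psi_\alpha\ge\Phi-2\Delta(\alpha).
$$

Interpolation, as in Theorem 1, bounds $\|\nabla\Phi^\alpha-\nabla\Phi\|$ by $C_r\Delta(\alpha)^{1-1/r}$. ∎

## 6 Stationarity Analysis

By Theorem 1, $\nabla\Phi$ has a Lipschitz constant $L_\Phi>0$ on $\mathcal X$. Fix $0<\lambda\le1/L_\Phi$, independently of $K$. The residual

$$
\mathcal R(x)=\lambda^{-1}\big(x-\operatorname{Proj}_{\mathcal X}(x-\lambda\nabla\Phi(x))\big)
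$$

vanishes exactly at the stationary points of (2).

**Theorem 4 (Stationarity without LLS).** *Take the setting of Theorem 2, or that of Theorem 3 with $\alpha=K^{-1/8}$. Then $\varepsilon_K:=\sup_{\mathcal X}\|\bar g_K-\nabla\Phi\|\to0$, and the following hold.*

1. *If $x_K\in\mathcal X$ and $x_K-\operatorname{Proj}_{\mathcal X}(x_K-\lambda\bar g_K(x_K))\to0$, then every limit point of $(x_K)$ is stationary for (2).*
2. *Algorithm 1 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\mathcal R(x^t)\|^2\le C\Big(\frac1{\lambda T}+\varepsilon_K^2+\frac KB\Big). \tag{16}
$$

*Proof.* The first claim follows from uniform convergence and continuity of $\mathcal R$.

For the second, we use the usual projected-gradient argument [27]. Put $d^t=(x^t-x^{t+1})/\lambda$ and $\zeta^t=\hat g^t-\nabla\Phi(x^t)$. The projection inequality gives $\langle\hat g^t,d^t\rangle\ge\|d^t\|^2$. Hence

$$
\Phi(x^{t+1})\le\Phi(x^t)-\frac\lambda4\|d^t\|^2+\lambda\|\zeta^t\|^2.
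$$

Also $\|\mathcal R(x^t)-d^t\|\le\|\zeta^t\|$ and $\mathbb E\|\zeta^t\|^2\le\varepsilon_K^2+CK/B$. Summing proves (16). ∎

Noisy labels also make the error in values explicit.

**Lemma 7.** *If $f$ is of type (b) and $\mathcal Y$ is a polytope, then $\Delta(\alpha)\le C\alpha\log(1/\alpha)$.*

*Proof.* Let $y'\in\mathcal S$. Lemma 3 with weight zero gives $\|A(y-y')\|^2\le C\kappa(f(y)-w_0)$ on $\mathcal Y$. The polytope $\{y\in\mathcal Y:Ay=Ay'\}$ lies in $\mathcal S$. By Hoffman's theorem [28], its distance from $y\in\mathcal Y$ is at most $C\|A(y-y')\|$, with $C$ depending only on $A$ and $\mathcal Y$.

Let $y^*$ minimize $h_{2\alpha}$ on $\mathcal Y$, and let $\theta=\operatorname{dist}(y^*,\mathcal S)$. Comparing $y^*$ with its nearest point in $\mathcal S$ gives $f(y^*)-w_0\le C\alpha\theta$. Thus $\theta\le C\min(1,\kappa\alpha)$. By (10) and the tail bound on $\kappa$,

$$
\Phi-\Psi_{2\alpha}\le C\,\mathbb E\min(1,\kappa\alpha)\le C\alpha\log(1/\alpha).\qquad∎
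$$

**Corollary 1.** *Under Assumption 3 and the hypotheses of Lemma 7, the choice $\alpha=K^{-1/8}$ gives $\varepsilon_K=O(K^{-1/8+\tau})$ for every $\tau>0$. The left side of (16) can be made at most $\epsilon^2$ with $K=O(\epsilon^{-8-\tau})$ and $O(\epsilon^{-12-\tau})$ tasks in total.*

*Proof.* Take $r$ large in Theorem 3. Then take $T$ of order $\epsilon^{-2}$ and $B$ of order $K\epsilon^{-2}$. ∎

These exponents depend neither on the dimensions nor on how flat the objectives are.

## 7 Discussions

### 7.1 Comparison with Exact and Truncated Hypergradients

**Example 1 (Counter-example).** Let $\mathcal X=[-1,1]$, $\mathcal Y=[-1,1]^2$, $y=(u,v)$, and

$$
f=(\xi_1-x)u,\qquad F=\tfrac54x-u+(\xi_2-x)v.
$$

Let $\xi_1,\xi_2$ be independent, with smooth compactly supported densities. Let the density of $\xi_1$ equal $1/4$ on $[-3/2,3/2]$, and let $\xi_2\in[-3,-2]$. Since $p=(u,v)$, Assumptions 1–3 hold.

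For $\xi_1\ne x$ we have $\mathcal S=\{\operatorname{sign}(x-\xi_1)\}\times[-1,1]$. Thus, on $\mathcal X$,

$$
\varphi(x,\xi)=\tfrac14x-\operatorname{sign}(x-\xi_1)+\xi_2,\qquad \Phi'(x)=-\tfrac14.
$$

Start BDA at $y_0=0$, with $1/(sK)<\alpha\le1/4$. Then $v_K=1$, and $u_K$ is the projection of $sK(x+\alpha-\xi_1)$ onto $[-1,1]$. Almost surely,

$$
g_K=\tfrac14-sK\,\mathbf 1\{|x+\alpha-\xi_1|<1/(sK)\}.
$$

The event in the indicator has probability $1/(2sK)$. Back-propagating through only the last $K'$ steps replaces the prefactor $sK$ by $sK'$. Setting $\alpha=0$ leaves $v_K=0$. The resulting means are as follows.

| Estimator | Mean |
|---|---|
| BDA with full back-propagation | $-1/4$, the true value |
| Exact derivative of each task's optimistic value | $+1/4$ |
| BDA truncated to the last $K'$ steps | $1/4-K'/(2K)$ |
| Unrolling without aggregation | $+3/4$ |

Descent along the exact task-wise derivatives ends at $x=-1$, the global maximizer of $\Phi$. Truncation is consistent only if $K'/K\to1$. Also $\mathbb Eg_K^2\sim sK/2$, so the moment bounds in Theorems 2 and 3 have the right order.

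### 7.2 The Role of Assumption 2

By Lemma 3, whose proof does not use Assumption 2, $\nabla_{\xi_1}f$ is almost surely constant on $\mathcal S(x,\xi)$. Assumption 2 transfers this property to $\nabla_xf$. That consequence is necessary even for continuity.

**Proposition 2.** *Assume only Assumption 1. Suppose that $\partial_ef(x,\cdot,\xi)$ is nonconstant on $\mathcal S(x,\xi)$ with positive probability. Then $\Phi$ is discontinuous at $x$ for some UL objective $F=\|y-a\|^2$.*

*Proof.* Let $\mathcal S'$ be the set of minimizers of $\partial_ef$ on $\mathcal S=\mathcal S(x,\xi)$. Take $y_t\in\mathcal S(x+te,\xi)$ and $y\in\mathcal S$. The two optimality inequalities give $\partial_ef(y_t)\le\partial_ef(y)+O(t)$ for $t>0$. Cluster points of $y_t$ as $t\downarrow0$ therefore lie in $\mathcal S'$.

Whenever $\mathcal S'\ne\mathcal S$, some rational point $a$ satisfies $\operatorname{dist}(a,\mathcal S')>\operatorname{dist}(a,\mathcal S)$. By countability, one such $a$ works with positive probability. Fatou's lemma gives

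$$
\liminf_{t\downarrow0}\Phi(x+te)\ge\mathbb E\operatorname{dist}(a,\mathcal S')^2>\Phi(x).\qquad∎
$$

**Table 1.** Conditions for stationarity guarantees.

| Work | Main structural condition | Guarantee concerns |
|---|---|---|
| [1, Theorem 7], [7] | LL strong convexity | True value function |
| [5], [8]–[10] | PL inequality, error bound or uniform convexity | True value function |
| [11], [12] | LL convexity, plus UL strong convexity in [11] | KKT residual of a reformulation |
| This paper | Convexity in $y$, random tasks, Assumption 2 | True mean value function |

Our results concern an average, so they do not conflict with the single-task hardness results of [5].

### 7.3 Two-run BDA: A Faster Implementation

Theorem 1 also justifies the difference estimator used in direct loss minimization [15] and penalty methods [8]. Let $y,y'\in\mathcal Y$ be measurable $\delta$-minimizers of $h_\alpha$ and of $f$, respectively. Set

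$$
\tilde g=\nabla_xF(y)+\frac{\nabla_xf(y)-\nabla_xf(y')}{\alpha}.
$$

**Theorem 5.** *Under Assumptions 1 and 2 alone, for any compact convex $\mathcal Y$, any $x\in\mathcal X$, any $r\ge2$ and $0<\delta\le\alpha\le1/2$,*

$$
\|\mathbb E\tilde g-\nabla\Phi(x)\|\le C_r\Delta(\alpha)^{1-1/r}+\frac{C\sqrt\delta}{\alpha},
\qquad \mathbb E\|\tilde g\|^2\le\frac{C\log(1/\alpha)}{\alpha}.
$$

*Proof.* By Lemma 3 and (3), $\nabla_xh_a$ is almost surely constant on the minimizers of $h_a$, for $a=0$ and $a=\alpha$. Danskin's theorem shows that $w_0$ and $w_\alpha$ are almost surely differentiable at $x$. They are uniformly Lipschitz, so we may differentiate under the expectation. With exact minimizers, the estimator therefore has mean $\nabla\Psi_\alpha(x)$.

Lemma 3, (3) and $\mathbb E\sqrt\kappa\le C$ bound the effect of inexactness by $C\sqrt\delta/\alpha$. Theorem 1 gives the first estimate.

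Both $y$ and $y'$ are $C\alpha$-minimizers of $f$. Lemma 3 with weight zero and (3) give

$$
\|\nabla_xf(y)-\nabla_xf(y')\|^2\le C\min(1,\kappa\alpha).
$$

Taking expectations proves the second estimate. ∎

The proof of (16) applies with these two bounds. In the setting of Lemma 7, take $\alpha$ slightly smaller than $\epsilon$ in exponent, and $\delta$ of order $\alpha^2\epsilon^2$. An accelerated projected gradient method needs $O(\delta^{-1/2})$ steps per run [24]. For every $\tau>0$, accuracy $\epsilon$ then costs $O(\epsilon^{-5-\tau})$ tasks and $O(\epsilon^{-7-\tau})$ gradient steps.

## 8 Conclusions

For random tasks satisfying (3), optimistic BLO with merely convex objectives is a smooth optimization problem. Aggregated inner dynamics find its approximate stationary points without LLS or strong convexity at either level. The tasks on which the inner loop has not yet converged supply a part of the gradient that exact differentiation misses.

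Three limitations remain. Consistency of full back-propagation is proved only for affine $G_1,G_2$, or under Assumption 3 with a constant weight. In the second case, the schedule $\alpha_k=1/(k+1)$ of [1] is not covered. Finally, the complexity exponents are not claimed to be optimal, and the constants may grow exponentially with the dimensions.
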